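\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,mathtools}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\uP}{\underline{P}}
\newcommand{\us}{\underline{s}}
\newcommand{\pfstart}{\noindent\textbf{\textit{Proof.}}~}
\newcommand{\pfend}{\hfill$\square$\medskip}
\newcommand{\step}[2]{\subsubsection*{\textbf{Step #1:}\ \ \textit{#2}}}

\begin{document}
\begin{frontmatter}

\title{\textbf{The Sharp High-Frequency Cost of Periodically Probing\\ a One-Phase Stefan Interface}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines the high-frequency cost of the probing signal in extremum seeking for the one-phase Stefan problem, with unit coefficients and supercooling allowed. Fix $0<a<L$ and consider all classical solutions of period $2\pi/\omega$ whose interface visits both $L-a$ and $L+a$. As $\omega\to\infty$, the least peak heat flux is $\exp[(aL/4+o(1))\omega]$, and the least supercooling at the actuated end has the same exponent. The least number of harmonics in the flux is $(a^2/8+o(1))\omega$. For the heat equation on a fixed domain, one harmonic of size $\exp\mathcal{O}(\sqrt{\omega})$ suffices. The lower bounds follow from a Bernstein-type inequality for the moving boundary, and they are attained by interface motions close to a sawtooth. Consequently, at fixed probing amplitude, no controller with flux subexponential in $\omega$ has a periodic regime with the $\mathcal{O}(1/\omega)$ estimation error anticipated by Galv\~ao, Oliveira and Krstic.
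\end{abstract}

\end{frontmatter}

\section{Introduction}

Extremum seeking (ES) optimizes an unknown map by making its input oscillate and correlating the output with the oscillation \cite{KW}. When the input must first cross a partial differential equation (PDE), the probing signal has to be shaped so that the oscillation survives \cite{OK}. For the heat equation on a fixed interval of length $L$, one harmonic of size about $ae^{L\sqrt{\omega/2}}$ delivers amplitude $a$ at frequency $\omega$ \cite{Feiling}.

Reference \cite{GOK}, following \cite{GOKconf}, took ES to the Stefan problem, where the input of the map is the interface position $s(t)$. It proves stability of an average system. Conditionally on an averaging theorem, it then anticipates a periodic regime
\begin{equation}
s(t)=\Theta^*+a\sin(\omega t)+\vartheta(t),\qquad |\vartheta(t)|\le\mathcal{O}(1/\omega),\label{hope}
\end{equation}
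around the optimizer $\Theta^*$. This suggests that the error $\vartheta$ can be reduced at will by raising $\omega$. The heat flux needed to do so does not appear in the error dynamics, because the probing signal has been subtracted.

That signal comes from the series solution of the inverse Stefan problem \cite{Hill,Dunbar}. The series was recently extended to second-order interface dynamics and used to track nondecreasing references \cite{KK}. It bounds from above the flux for one prescribed motion. For the linear heat equation, upper bounds on the cost of approximate tracking are given in \cite{BZ}, and the cost of reaching a state is studied by complex analysis in \cite{DE,Glass}. We know of no earlier sharp bound that covers all waveforms of an oscillating Stefan interface.

In this paper, we find the exact asymptotic cost of a periodic motion of fixed amplitude $a$ around a fixed depth $L>a$. As $\omega\to\infty$, a flux of size $e^{(aL/4+o(1))\omega}$ is necessary and sufficient. Separately, $(a^2/8+o(1))\omega$ harmonics are necessary and sufficient, and a shortage of harmonics cannot be made up by a larger flux. The flux bound limits (\ref{hope}) for every controller.

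The validity of the model deserves a comment. An oscillating interface must sometimes recede, so the temperature cannot stay above the melting point, as noted in \cite{GOK}. We keep the one-phase equations and impose no sign condition. We show that the resulting supercooling is itself exponentially large in $\omega$. Our results do not cover two-phase models.

Sections~\ref{sec:model} and~\ref{sec:problem} give the model, the costs and the spectral tools. Section~\ref{sec:lower} bounds the amplitude of the interface, and Section~\ref{sec:design} designs probing signals that reach the bound. The main theorem is in Section~\ref{sec:main}. Section~\ref{sec:es} applies it to ES, and Section~\ref{sec:conc} concludes.

\smallskip
\textbf{Norms and Notations:} The period is $\Pi=2\pi/\omega$, and $\|\cdot\|$ is the supremum norm. The mean over a period is $\langle\cdot\rangle$, and $\hat f_n=\langle fe^{-in\omega t}\rangle$. For $n\ge1$ we set
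\[
\kappa_n=\sqrt{n\omega/2},\qquad k_{\pm n}=(1\pm i)\kappa_n .
\]
Thus $k_n^2=in\omega$, and $1/\kappa_n$ is the penetration depth of harmonic $n$. The heat kernel is $G_t(z)=(4\pi t)^{-1/2}e^{-z^2/4t}$. Positive constants $c,C$ may change from line to line and never depend on $\omega$.

\section{One-phase Stefan Problem}\label{sec:model}

With unit coefficients as in \cite{GOK}, the temperature $\alpha$ relative to the melting point, the interface $s$ and the heat flux $\theta$ satisfy
\begin{align}
\alpha_t&=\alpha_{xx},\quad 0<x<s(t), & -\alpha_x(0,t)&=\theta(t),\label{S1}\\
\alpha(s(t),t)&=0, & \dot s(t)&=-\alpha_x(s(t),t).\label{S2}
\end{align}
A \emph{periodic solution} is a $\Pi$-periodic classical solution: $s>0$ is $C^1$, and $\alpha,\alpha_x$ are continuous up to the boundary.

Let $F(k,t)=\int_0^{s(t)}(1+\alpha)\cosh(kx)\,dx$ for $k\in\mathbb{C}$. Two integrations by parts give
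\begin{equation}
F_t=k^2F+\theta-k\sinh(ks),\label{global}
\end{equation}
a global relation in the sense of \cite{FoP}. Let $\hat\alpha_n$ be the Fourier coefficients of $\alpha(0,\cdot)$. Identity (\ref{global}) and its analogues with the weights $\sinh(kx)$ and $x$ give $\hat\theta_0=\hat\alpha_0=0$ and, for $n\ge1$,
\begin{equation}
\hat\theta_n=k_n\langle e^{-in\omega t}\sinh(k_ns)\rangle,\qquad
\hat\alpha_n=\langle e^{-in\omega t}\cosh(k_ns)\rangle,\qquad
|\hat\alpha_n-\hat\theta_n/k_n|\le e^{-\kappa_n\min s}.\label{moments}
\end{equation}

\section{Problem Statement}\label{sec:problem}

\subsection{Probing Costs}

Fix $0<a<L$. Over all periodic solutions with $\min s\le L-a$ and $\max s\ge L+a$, define
\begin{equation}
\mathcal{Q}(\omega)=\inf\|\theta\|,\qquad
\mathcal{D}(\omega)=\inf\,\max_t\,[-\alpha(0,t)],\qquad
N(\omega)=\inf\#\{n\ge1:\hat\theta_n\ne0\}.\label{costs}
\end{equation}
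These are the least flux, the least supercooling and the least number of harmonics. The waveform is free.

\subsection{Spectral Profiles}

Put
\[
\lambda(w)=\log\frac{w^2+2w+2}{w^2-2w+2},\qquad \psi(w)=2w-\lambda(w)=\frac{w^3}{3}+\mathcal{O}(w^5).
\]
Then $e^{-\lambda(k/\kappa_n)}$ is the Blaschke product of the right half-plane with zeros $k_{\pm n}$. We have $\lambda'(w)=4(2-w^2)/(w^4+4)$ and, for $w>0$,
\begin{equation}
0<\lambda(w)\le\min\{2,2w\},\qquad (\psi(w)/w)'>0,\qquad \re\lambda((1+i)w)=\log\Big|\frac{1+w}{1-w}\Big|.\label{lam}
\end{equation}

A \emph{profile} is a nonincreasing function $\varphi$ equal to $1$ on $[0,u_1]$ and to $0$ on $(u_2,\infty)$, where $0<u_1\le u_2$. It describes the fraction of harmonics used near $\kappa_n=\omega u$. Let $\cN$ be the set of $n\ge1$ at which the integer part of $\sum_{j=1}^n\varphi(\kappa_j/\omega)$ increases. It contains every $n$ with $\kappa_n\le u_1\omega$ and none with $\kappa_n>u_2\omega$. Uniformly in $u$,
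\begin{equation}
\#\{n\in\cN:\kappa_n\le\omega u\}=4\omega\int_0^uw\varphi(w)\,dw+\mathcal{O}(1),\qquad\text{so}\qquad
\sum_{n\in\cN}\frac{2}{\kappa_n}\to d\coloneqq8\int_0^\infty\varphi.\label{count}
\end{equation}
On the closed right half-plane define
\begin{gather}
B(k)=\prod_{n\in\cN}e^{-\lambda(k/\kappa_n)},\qquad M(k)=\prod_{n\ge1,\ n\notin\cN}e^{\psi(k/\kappa_n)},\label{BM}\\
b(\zeta)=4\int_0^\infty w\varphi(w)\re\lambda(\zeta/w)\,dw,\qquad h(\zeta)=2\pi(\re\zeta^2)_+-d\re\zeta+b(\zeta).\notag
\end{gather}
The function $b$ is nonnegative, continuous and vanishes at infinity. Locally uniformly on $\{|\arg\zeta|<\pi/4\}\cup\{|\zeta|<u_1\}$,
\begin{equation}
g_\omega(\zeta)\coloneqq\frac{\log M(\omega\zeta)}{\omega\zeta}\ \longrightarrow\ g(\zeta)\coloneqq\frac4\zeta\int_0^\infty w(1-\varphi(w))\psi(\zeta/w)\,dw.\label{gconv}
\end{equation}
Both $g_\omega$ and $g$ vanish to second order at $0$.

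\begin{lem}\label{lem:prod}
For large $\omega$ and $\re k\ge0$,
\begin{align}
\log|B(k)|&\le-\omega b(k/\omega)+C\log(2+|k|),\label{Bbound}\\
\log|M(k)|&\le\omega h(k/\omega)+C\log(2+|k|)+C\re k/\omega,\label{Mbound}\\
|M|&=1\ \text{ on }i\mathbb{R},\qquad |M'/M|\le C|k|^2/\omega^2\ \text{ if }\re k\le1.\label{strip}
\end{align}
We have $h=\re(\zeta g)$ for $|\arg\zeta|<\pi/4$, and $h((1+i)u)/u$ is negative and decreasing for $u>0$. For $v\in[0,\infty)$, $g''(v)>0$ and $vg''(v)$ is bounded; $g'$ increases from $0$ to $2\pi$; and $g-vg'$ decreases from $0$ to $-d$.
\end{lem}

\pfstart Regard
\[
\re\lambda(k/\kappa_n)=\frac12\sum_\pm\log\Big(1+\frac{4\kappa_n\re k}{|k-k_{\pm n}|^2}\Big)
\]
as a function of real $n>0$. It increases up to $n_0=|k|^2/\omega$, decreases afterwards, and is at most $2\log[2(n+n_0)/|n-n_0|]$. Cut it at height $2\log(2+4n_0)$. This lowers its integral by at most $4$ and leaves total variation $\mathcal{O}(\log(2+|k|))$. Summation by parts with (\ref{count}) gives (\ref{Bbound}).

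The term $2\re k/\kappa_n$ has variation $\mathcal{O}(\re k/\omega)$ on $\kappa_n\ge u_1\omega$. The same argument therefore gives (\ref{Mbound}) with $4\int w(1-\varphi)\re\psi(\zeta/w)\,dw$ in place of $h(\zeta)$. These two functions agree because
\[
4\int_0^\infty w\re\psi(\zeta/w)\,dw=2\pi(\re\zeta^2)_+ .
\]
Indeed, the left side is continuous, homogeneous of degree two, invariant under conjugation, harmonic off the rays $\arg\zeta=\pm\pi/4$, and zero on $i\mathbb{R}$. At $\zeta=1$ it equals $4\int_0^\infty(w^2+2)(w^4+4)^{-1}dw=2\pi$. Estimate (\ref{strip}) follows from $|\psi'(w)|\le C|w|^2$ for $|\re w|\le1/2$.

For the remaining claims, first let $\varphi$ be the indicator of $[0,1]$, so that $d=8$. Then
\[
g(v)=4v\int_0^v\frac{\psi(w)}{w^3}\,dw,\qquad g-vg'=-\frac{4\psi(v)}v,\qquad vg''=4\Big(\frac{\psi(v)}v\Big)'.
\]
By (\ref{lam}), $h((1+i)u)/u$ equals $-8\sum_{j\ge1}u^{2j}/(4j^2-1)$ for $u\le1$ and $-8+8\sum_{j\ge1}u^{-2j}/(4j^2-1)$ for $u\ge1$. The claims follow in this case. A general profile is an average of indicators of $[0,u]$ with $u\in[u_1,u_2]$. The functions $g$ and $h$ are the corresponding averages of $ug(\zeta/u)$ and $u^2h(\zeta/u)$, which preserves the claims. \pfend

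\subsection{The Optimal Profile}

Given $\ell>0$, set $E(u)=\ell u+b((1+i)u)$. This will be the exponential size of the harmonic with $\kappa_n=\omega u$. The best profile solves a constrained equilibrium problem of the kind studied in \cite{LL,Rak}.

\begin{lem}\label{lem:eq}
For $0<\ell<r$ there is a profile with $d=r-\ell$ such that $E$ is nondecreasing and $E=(r^2-\ell^2)/16$ on $[u_1,u_2]$.
\end{lem}

\pfstart For $0<u_1<u_2$, let $\mathcal{R}(u)=\sqrt{(u_1^2-u^2)(u_2^2-u^2)}$ be the branch in the upper half-plane that is positive on $(-u_1,u_1)$. Define
\[
\mathcal{G}(u)=\mathcal{R}(u)\int_{-u_1}^{u_1}\frac{4w\,dw}{\mathcal{R}(w)(w-u)},\qquad\text{so that}\qquad
\mathcal{G}(0)=\int_{-u_1}^{u_1}\frac{4u_1u_2}{\mathcal{R}(w)}\,dw,\quad
\mathcal{G}(\infty)=\int_{-u_1}^{u_1}\frac{4w^2}{\mathcal{R}(w)}\,dw.
\]
Both values are homogeneous of degree one in $(u_1,u_2)$. The ratio $\mathcal{G}(\infty)/\mathcal{G}(0)$ is at most $u_1/u_2$ and tends to $1$ as $u_1/u_2\to1$. We can thus arrange $\mathcal{G}(0)=r$ and $\mathcal{G}(\infty)=\ell$, and then $\ell u_2\le ru_1$.

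The function $\mathcal{G}$ is continuous up to $\mathbb{R}$, with square-root branch points at $\pm u_1,\pm u_2$, and $\mathcal{G}(-\bar u)=\overline{\mathcal{G}(u)}$. Its boundary values satisfy
\[
\im\mathcal{G}=4\pi u\ \text{ on }[0,u_1],\qquad \re\mathcal{G}=0\ \text{ on }[u_1,u_2],\qquad \mathcal{G}>0\ \text{ on }(u_2,\infty).
\]
Hence $u^2\mathcal{R}\,(\mathcal{G}/u)'$ is real and locally bounded on $\mathbb{R}$. By reflection it is an even entire function, and its behavior at $0$ and $\infty$ identifies it as $\ell u^2-ru_1u_2$. This is negative on $(0,u_2)$. So $\re\mathcal{G}/u$ decreases to $0$ on $(0,u_1]$. On $[u_1,u_2]$, where $\mathcal{R}=-i|\mathcal{R}|$, the function $\varphi\coloneqq\im\mathcal{G}/(4\pi u)$ decreases from $1$ to $0$. Thus $\varphi$ is a profile and $\re\mathcal{G}\ge0$.

Cauchy's formula $\mathcal{G}(u)=\ell+\pi^{-1}\int_{\mathbb{R}}\im\mathcal{G}(w)(w-u)^{-1}dw$ gives $r=\ell+d$ and, by (\ref{lam}), $E'=\re\mathcal{G}$. The same formula for $\mathcal{G}^2$ at $u=0$ gives
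\[
r^2-\ell^2=\frac2\pi\int_0^\infty\frac{\im(\mathcal{G}^2)}{w}\,dw=16\int_0^{u_1}E'(w)\,dw=16E(u_1).
\]
\pfend

\section{Amplitude Limitation}\label{sec:lower}

The next theorem holds at every frequency. Part (i) says that each harmonic of the flux, whatever its size, can pull the interface at most two penetration depths below its mean position. Part (ii) is the robust form needed later.

\begin{thm}\label{thm:amp}
Consider a periodic solution and any finite set $\cN$ of positive integers. Let $B$ be as in (\ref{BM}) and $\Sigma=\sum_{n\in\cN}2/\kappa_n$.
\begin{enumerate}
\item[(i)] If $\hat\theta_n=0$ for all positive $n\notin\cN$, then $\langle s\rangle-\min s\le\Sigma$.
\item[(ii)] If $s$ takes the value $\ell$ and $\mathcal{T}\coloneqq\sum_{n\ge1}|\hat\theta_nB(k_n)|e^{-\kappa_n\ell}/\kappa_n\le1$, then
\begin{equation}
\max s\le\ell+\Sigma+\frac{10+2\log(4|\cN|+9)}{\sqrt\omega}.\label{stroke}
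\end{equation}
\end{enumerate}
\end{thm}

\pfstart We argue in three steps. In case (i), take $\ell=\min s$ and note that $\mathcal{T}=0$.

\step{1}{A meromorphic transform of the interface}

Place the time origin at any instant where $s(0)\ge\ell$, and define
\[
f(k)=\frac{k^2}{1-e^{-k^2\Pi}}\int_0^\Pi e^{-k^2t}\sinh(ks(t))\,dt.
\]
Then $f(0)=0$ and $f'(0)=\langle s\rangle$. For real $q$, $f(iq)/i$ is a weighted average of $\sin(qs)$. So $f$ is imaginary on $i\mathbb{R}$, with $|f|\le1$ there. By (\ref{global}) and periodicity,
\begin{equation}
f(k)=kF(k,0)+\frac{k}{1-e^{-k^2\Pi}}\int_0^\Pi e^{-k^2t}\theta(t)\,dt.\label{fpoles}
\end{equation}
In $\re k\ge0$, the only poles of $f$ are therefore at the $k_n$, $n\ne0$, with residues $\hat\theta_n/2$.

Let $\mathcal{B}(k)=e^{-ks(0)}B(k)$. The function
\[
\mathcal{B}(k)f(k)-\sum_{n\ne0}\frac{\hat\theta_n\mathcal{B}(k_n)}{2(k-k_n)}
\]
is holomorphic in $\re k\ge0$. By (\ref{fpoles}), it grows at most polynomially on the half-circles $|k|^2=(j+\frac12)\omega$. The sum has modulus at most $\mathcal{T}$ on both coordinate axes. The Phragm\'en--Lindel\"of principle bounds the function by $1+\mathcal{T}$, so $\mathcal{B}f\le3$ for $k>0$. Since $e^{ks}\le2\sinh(ks)+1$, we obtain
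\begin{equation}
k^2\int_0^\infty e^{k(s(t)-s(0))-k^2t}\,dt\le\frac7{B(k)}\le7\exp\big(\min\{2|\cN|,k\Sigma\}\big),\qquad k>0.\label{master}
\end{equation}

\step{2}{Bernstein inequality}

Part (i) is a meromorphic analogue of Bernstein's inequality for rational functions \cite{BE}. Here $|\mathcal{B}f|\le1$ in the half-plane. For $0<\mu<1$, the function $\Psi=(\mathcal{B}^2+\mu\mathcal{B}f)/(1-\mu\mathcal{B}f)$ is bounded and holomorphic. On $i\mathbb{R}$ its modulus is $|\mathcal{B}+\mu f|/|\overline{\mathcal{B}}-\mu f|=1$. Thus $|\Psi|\le1=\Psi(0)$, and
\[
0\ge\Psi'(0)=-2(s(0)+\Sigma)+2\mu\langle s\rangle.
\]
Take $s(0)=\min s$ and let $\mu\to1$.

\step{3}{Excluding narrow peaks}

We may assume $\max s>\ell+\omega^{-1/2}$. Let $s(t^*)=\max s$, and let $t_\ell\in(t^*-\Pi,t^*)$ be the last earlier time with $s=\ell$. The quotient $(s(t^*)-s(t))/\sqrt{t^*-t}$ attains its maximum $K$ over $[t_\ell,t^*)$ at some $t^*-\tau$. On $[t^*-\tau/4,t^*]$ we then have $s\ge s(t^*-\tau)+K\sqrt\tau/2$. Apply (\ref{master}) from $t^*-\tau$ with $k=\tau^{-1/2}$. This gives $\frac14e^{K/2-1}\le7e^{2|\cN|}$, so $K\le K'\coloneqq4|\cN|+9$.

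Consequently $s\ge\max s-\omega^{-1/2}$ on a subinterval of $[t_\ell,t^*]$ of length $1/(K'^2\omega)$. Apply (\ref{master}) from $t_\ell$ with $k=\sqrt\omega$:
\[
K'^{-2}\exp\big[\sqrt\omega(\max s-\ell)-1-2\pi\big]\le7e^{\sqrt\omega\,\Sigma}.
\]
This implies (\ref{stroke}). \pfend

\section{Probing Signal Design}\label{sec:design}

\subsection{Periodic Solutions from a Barrier}

A large sign-changing flux can cause blow-up, so existence needs an argument. We use the classical integrated variable $P=\int_x^{s(t)}(1+\alpha)\,dx'$, see \cite{Schatz,FP81}. For $\theta=\dot Y$, system (\ref{S1})--(\ref{S2}) becomes
\begin{equation}
P_t=P_{xx},\qquad P(0,t)=Y(t),\qquad P(s,t)=0,\qquad P_x(s,t)=-1.\label{Psys}
\end{equation}
We also use the following result \cite{Sherman,FP77}. For smooth compatible data of any sign, (\ref{S1})--(\ref{S2}) has a unique classical solution on a maximal time interval. If that interval is bounded, then $\liminf s=0$ or $\dot s$ is unbounded.

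\begin{lem}\label{lem:bar}
Let $Y$ be smooth and $\Pi$-periodic, and let $t_1=t_0+\Pi$. Let $\us>0$ be $C^1$ on $[t_0,t_1]$ with $\us(t_0)<\us(t_1)$. Let $\uP$ be a smooth solution of the heat equation on $\mathbb{R}\times[t_0,t_1]$ such that
\begin{enumerate}
\item[(B1)] $\uP(0,t)<Y(t)$, $\ \uP(\us(t),t)=0$ and $\uP_x(\us(t),t)<-1$;
\item[(B2)] $\uP(\cdot,t_1)\ge\uP(\cdot,t_0)$ on $[0,\us(t_0)]$, and $\uP(\cdot,t_1)>0$ on $[\us(t_0),\us(t_1))$.
\end{enumerate}
Then there is a periodic solution with $\theta=\dot Y$, $\langle s\rangle=\langle Y\rangle$, and $s\ge\us$ on $[t_0,t_1]$.
\end{lem}

\pfstart Fix $0<\eta<\min\us$ with $\uP>0$ for $\us-\eta\le x<\us$. Start (\ref{Psys}) at $t_0$ from smooth compatible data satisfying
\begin{equation}
s>\us,\qquad P>\uP\ \text{ on }[0,\us],\qquad P>0\ \text{ on }[\us,s).\label{inv}
\end{equation}
This condition is open in time, because $P_x(s,t)=-1$. Consider the first time at which it fails. If $s=\us$, then $-1=P_x\le\uP_x<-1$ at that point, which is impossible. If $s>\us$, the strong maximum principle gives $P>0$ on $(\us-\eta,s)$, and then $P>\uP$ on $[0,\us]$. So (\ref{inv}) persists. By (B2) the barrier can be restarted at $t_1$. Thus (\ref{inv}) holds, with the barrier repeated periodically, as long as the solution exists.

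We next derive bounds that are uniform in time. The maximum principle bounds $|P|$. For large $X$, the inequalities $s<X$ and $P<(X-x)/2$ also persist, since a first contact would require $P_x(s,t)\ge-1/2$. Let $\Gamma$ be the periodically repeated curve $x=\us-\eta$, joined by segments at the restart times. By (B2) and (\ref{inv}), $P$ has a positive lower bound on $\Gamma$. Interior estimates bound $\alpha=-1-P_x$ there. Hence, for some $\mu$, the caloric functions $\mu P\pm\alpha$ are nonnegative on $\Gamma$ and initially to its right. They vanish at $x=s$. So they remain nonnegative between $\Gamma$ and $s$, and their slopes at $s$ give $|\dot s|\le\mu$. The solution is therefore global. Parabolic estimates in the variable $x/s(t)$ give uniform H\"older bounds for $\alpha$ and $\alpha_x$.

Extend $W=\int_x^sP\,dx'$ by zero to $[0,X]$. Then $W_t=W_{xx}-\mathbf{1}_{x<s}$ and $W_x(0,t)=-Y(t)$. Let $\tilde W,\tilde s$ be $W,s$ shifted by one period. Between $s$ and $\tilde s$, one of $W,\tilde W$ vanishes and the other is nonnegative by (\ref{inv}). Hence $(\mathbf{1}_{x<\tilde s}-\mathbf{1}_{x<s})(\tilde W-W)\ge0$, and
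\[
\frac12\frac{d}{dt}\int_0^X(\tilde W-W)^2dx\le-\int_0^X(\tilde W_x-W_x)^2dx.
\]
By Poincar\'e's inequality, $W(\cdot,t+j\Pi)$ converges in $L^2$ as $j\to\infty$. The uniform bounds make the limit a classical solution. It is periodic because $W$ determines $s$ and $\alpha$. Finally, $\frac{d}{dt}\int_0^sxP\,dx=Y-s$ gives $\langle s\rangle=\langle Y\rangle$. \pfend

\subsection{Sawtooth Probing Signal}

By Lemma~\ref{lem:prod}, a profile defines a curve $\xi(\tau)$, $-2\pi<\tau\le0$, through
\[
\tau=-g'(v),\qquad \xi=g(v)-vg'(v),\qquad v\ge0.
\]
It rises from $-d$ to $0$ with slope $v$. Let $\bar\xi$ be its mean and $V(y)$ its slope at height $y$. Then $V$ is decreasing, $V(y)\sim c\sqrt{|y|}$ near $0$, and $\int_{-d}^0dy/V=2\pi$. Set $\xi(\tau)=0$ for $\tau>0$. The interface we construct rises along this curve for almost a whole period and then falls back.

\begin{thm}\label{thm:design}
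Fix a profile, $\ell>0$, $r=\ell+d$ and $\gamma>0$. For all large $\omega$ there is a periodic solution with $|\min s-\ell|\le\gamma$ and $\max s\ge r-\gamma$, such that $\hat\theta_n=0$ for positive $n\notin\cN$ and
\begin{equation}
|\hat\theta_n|\le\omega^Ce^{\omega E(\kappa_n/\omega)},\qquad n\in\cN.\label{size}
\end{equation}
\end{thm}

\pfstart We build a barrier for Lemma~\ref{lem:bar} in five steps. Choose $\epsilon$ small, then $R$ large, then $\delta$ small, and finally $\omega$ large. Put $z=x-r$, $t_1=\delta/\omega$ and $t_0=t_1-\Pi$. Throughout, $t\in[t_0,t_1]$.

\step{1}{The signal and the barrier}

Let $\varrho_0(y)$ equal $0$ for $y\le-d$, $\min\{\sqrt{t_1},1/(\omega V(y))\}$ for $-d<y<0$, and $\sqrt{t_1}$ for $y\ge0$. Set
\[
\varrho(z,t)=(1+\epsilon)\,(G_{t+\Pi}*\varrho_0)(z+R\omega^{-1/2}).
\]
This function is caloric and nondecreasing in $z$. Since $R$ is large,
\begin{equation}
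(1+\epsilon/2)\varrho_0\le\varrho\le2\sqrt{t_1}.\label{rho}
\end{equation}
Let $\nu$ be the measure with mass $\epsilon\Pi$ at $0$ and density $\varrho(y,0)+\epsilon\Pi|y|^{-1/2}e^y$ on $y<0$. The part of $\varrho_0$ on $y\ge0$ contributes mass $\mathcal{O}(R\sqrt\delta\,\Pi)$ to $\nu$. Hence
\begin{equation}
\nu(\mathbb{R})\le2\Pi,\qquad \Pi^{-1}\int(y+r)_+\,d\nu\le r+\bar\xi+C\epsilon,\label{mass}
\end{equation}
where $C$ depends only on $r$. Put $A(k)=\int e^{ky}d\nu(y)$ and define the real caloric functions
\begin{equation}
p=\sum_{|n|\in\cN}\frac{A(k_n)M(k_n)}{2\Pi k_n}\,e^{-k_nz+in\omega t},\qquad
J=\frac1{2\pi i}\int_{1+i\mathbb{R}}\frac{A(k)M(k)}{1-e^{-k^2\Pi}}\,e^{-kz+k^2t}\,dk.\label{pJ}
\end{equation}
The barrier and the boundary datum are
\[
I=p+J,\qquad \uP=I-\varrho,\qquad Y(t)=p(-r,t)+\epsilon+\max_{[t_0,t_1]}J(-r,\cdot).
\]
Then $\uP<Y$ at $z=-r$. The flux $\theta=p_t(-r,\cdot)$ has only the harmonics in $\cN$, and (\ref{Mbound}) gives (\ref{size}).

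Let $\mathcal{H}$ be the right branch of the hyperbola $\re k^2=R\omega$. Since $M(k_n)=0$ for $|n|\notin\cN$, the terms of $p$ are exactly the residues of the integrand of $J$ between $1+i\mathbb{R}$ and $\mathcal{H}$. For $z>-d+C/\omega$, estimate (\ref{Mbound}) shows that the connecting arcs $|k|^2=(j+\frac12)\omega$ contribute nothing as $j\to\infty$. Therefore
\begin{equation}
I(z,t)=\frac1{2\pi i}\int_{\mathcal{H}}\frac{A(k)}{1-e^{-k^2\Pi}}\,e^{\Phi(k)}dk,\qquad \Phi(k)=\log M(k)-kz+k^2t.\label{Iint}
\end{equation}
In the region $\re k^2\ge R\omega$, $\re k\ge t_1^{-1/2}$, we have
\begin{equation}
\frac{A(k)}{1-e^{-k^2\Pi}}=\epsilon\Pi\big[1+\mathcal{O}(e^{-2\pi R}+\delta/\epsilon)+o(1)\big].\label{ampl}
\end{equation}

\step{2}{Saddle-point estimate}

For $R\le\sigma\le2\log\omega$, let $v>0$ solve $\omega v^2(g_\omega'(v)+\omega t)=\sigma$. We have $\omega t\ge\delta-2\pi$. So by (\ref{gconv}) and Lemma~\ref{lem:prod}, there is exactly one solution in a bounded interval depending only on $\delta$. Put
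\begin{equation}
k_*=\omega v,\qquad Z(\sigma,t)=g_\omega(v)-vg_\omega'(v)+\frac{2\sigma}{k_*}=g_\omega(v)+vg_\omega'(v)+2k_*t.\label{Z}
\end{equation}
The point $Z$ stays a fixed distance above $-d$. For $z=Z$, direct computation gives
\[
\Phi'(k_*)=0,\qquad \Phi(k_*)=-\sigma,\qquad X\coloneqq k_*^2\Phi''(k_*)=2\sigma+\omega v^3g_\omega''(v)\ge2R.
\]
In particular $Z$ increases with $\sigma$, since $\partial Z/\partial k_*=\Phi''(k_*)$. The quantity $\omega\Phi''(k_*)=2g_\omega'+vg_\omega''+2\omega t$ is bounded independently of $\epsilon,R,\delta$. Also $R\le k_*^2(t_1+Ck_*/\omega^2)$, which forces $k_*\ge t_1^{-1/2}$.

Let $I_0=\epsilon\Pi e^{-\sigma}(2\pi\Phi''(k_*))^{-1/2}$. We claim that, uniformly in $\sigma$ and $t$,
\begin{equation}
\Big|\frac{I(Z,t)}{I_0}-1\Big|\le\frac\epsilon{10},\qquad
\Big|\frac{I_z(Z,t)}{k_*I_0}+1\Big|\le\frac\epsilon{10},\qquad
|I(z,t)|\le2I_0\ \text{ for }z\ge Z.\label{saddle}
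\end{equation}
It suffices to deform $\mathcal{H}$ into a contour through $k_*$, inside the region of (\ref{ampl}), on which $e^\Phi dk$ and $(k/k_*)e^\Phi dk$ are close in relative total variation to the Gaussian at $k_*$. We describe the upper half of the contour; the lower half is its reflection. Arguing along subsequences as $\omega\to\infty$, we may assume $v\to v_\infty$.

\emph{Case $v_\infty>0$.} Here $\omega^{-1}\Phi(\omega\zeta)$ tends to
\[
\phi(\zeta)=\zeta\,[g(\zeta)-g(v_\infty)-g'(v_\infty)(\zeta-v_\infty)].
\]
By convexity, $\phi\ge0$ on the positive axis and $\re\phi(v_\infty+iq)<0$ for small $q>0$. Let $\Omega$ be the component of $\{\re\phi<0\}$ in the sector $0<\arg\zeta<\pi/4$ that contains these points. The function $\re\phi$ is continuous on the closed sector and is $\mathcal{O}(1+|\zeta|^2)$. By Phragm\'en--Lindel\"of it cannot vanish on all of $\partial\Omega$. So $\Omega$ reaches a point of the ray $\arg\zeta=\pi/4$ where $\re\phi<0$. Beyond that point $\re\phi\le-c|\zeta|$ on the ray, because $h((1+i)u)/u$ decreases.

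Leave $k_*$ vertically, follow a path in $\omega\Omega$ toward that point until it meets $\mathcal{H}$, and continue along $\mathcal{H}$. Outside the initial segment, (\ref{Mbound}) gives $\re\Phi\le-c|k|$. On the initial segment, Laplace's method applies by (\ref{gconv}).

\emph{Case $v_\infty=0$.} Put $\beta=g''(0)/(2\omega^2)$. Then
\[
X=2\sigma+(2+o(1))\beta k_*^3,\qquad Z=2\sigma/k_*-(1+o(1))\beta k_*^2.
\]
Go vertically from $k_*$ to $\mathcal{H}$, which is met at a height between $k_*/2$ and $k_*$. On this segment, with $w=q\sqrt X/k_*$,
\[
\Phi(k_*+iq)=-\sigma-w^2/2-i(1+o(1))\beta q^3.
\]
The last term has modulus at most $w^3/\sqrt X$ and real part $o(w^2)$. Since $X\ge2R$ is large, the Gaussian approximation holds on the segment.

Continue along $\mathcal{H}$, where $\kappa\coloneqq\re k\ge k_*$ and $\re k^3\le-(2-3R\delta)\kappa^3$. There $\log|M|\le-\frac32\beta k_*^2\kappa$. For $|k|/\omega$ below a small constant, this follows from the Taylor expansion of $g_\omega$ at $0$. For larger $|k|$, Lemma~\ref{lem:prod} gives $\log|M|\le-c\kappa$, while $\beta k_*^2\to0$. Since $t\re k^2\le R\delta\le1$, we get
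\[
\re\Phi\le1-\frac\kappa{k_*}\Big(2\sigma+\frac25\beta k_*^3\Big)\le1-\sigma-\frac{X\kappa}{6k_*}.
\]
This part has relative size $\mathcal{O}(e^{-X/6})$, and (\ref{saddle}) is proved.

\step{3}{Condition (B1)}

By (\ref{Z}), $Z\ge(1+o(1))(g(v)-vg'(v))$. So $V(Z)\le(1+o(1))v$ when $Z<0$. Together with $k_*\sqrt{t_1}\ge1$ and (\ref{rho}), this gives
\begin{equation}
k_*\,\varrho(Z,t)\ge1+\epsilon/3.\label{krho}
\end{equation}
At $\sigma=R$ we have $I\ge c\,\epsilon e^{-R}\omega^{-1/2}>2\sqrt{t_1}\ge\varrho$, because $\delta$ is small. At $\sigma=2\log\omega$ we have $I_0=\mathcal{O}(\omega^{-2})$, so $I<\varrho$ by (\ref{krho}). At any zero of $\uP=I-\varrho$ in between, (\ref{saddle}) and (\ref{krho}) give
\[
\uP_z\le I_z\le-(1-\epsilon/5)\,k_*\varrho<-1.
\]
There is thus exactly one such zero $\underline z(t)$, and it is smooth in $t$. The limits in the two cases of Step~2 show that $\underline z(t)-\xi(\omega t)\to0$ uniformly. So $\us=r+\underline z$ is positive, $\us(t_0)<\us(t_1)$, and (B1) holds. We have also shown that
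\begin{equation}
\uP>0\ \text{ on }[Z(R,t),\underline z(t)),\qquad I\ge-C\omega^{-2}\ \text{ on }[Z(R,t),\infty).\label{pos}
\end{equation}

\step{4}{Condition (B2)}

Let $\Delta=I(\cdot,t_1)-I(\cdot,t_0)$. The term $p$ cancels in this difference, and so does the denominator in (\ref{pJ}). Moving the contour to $i\mathbb{R}$ gives
\[
\Delta=(G_{t_1}+\mathcal{E})*\nu,\qquad \mathcal{E}(z)=\frac1{2\pi}\int_{\mathbb{R}}(M(iq)-1)e^{-iqz-q^2t_1}dq.
\]
By (\ref{strip}) and one integration by parts, $|\mathcal{E}(z)|\le C/(1+\sqrt\omega|z|)$, with $C$ depending on $\delta$. Hence $|\mathcal{E}*\nu|\le C\Pi$ everywhere. For each fixed $\eta>0$ it is $o(\Pi)$ on $z\le-\eta$, because $\nu$ has density $\mathcal{O}(\Pi)$ on $y\le-\eta/2$. We claim that
\begin{equation}
\Delta\ge\varrho(\cdot,t_1)+c\Pi\qquad\text{on }[-r,Z(R,t_1)].\label{gain}
\end{equation}

Let $z\le0$, and write $\varrho(\cdot,t_1)=G_{t_1}*\varrho(\cdot,0)$. The contribution of $y<0$ is part of $G_{t_1}*\nu$. The contribution of $y>0$ is at most $2\sqrt\pi\,t_1G_{t_1}(z)\le\epsilon\Pi G_{t_1}(z)$, which the point mass covers. The remaining density $\epsilon\Pi|y|^{-1/2}e^y$ adds at least $c\Pi$ on $[-r,0]$ and at least $c\Pi\eta^{-1/2}$ on $[-\eta,0]$. For small $\eta$ this absorbs $\mathcal{E}*\nu$.

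Now let $0\le z\le Z(R,t_1)$. At $(\sigma,t)=(R,t_1)$ we have $k_*^2t_1\le R$, so (\ref{Z}) gives $z\le2\sqrt{Rt_1}+\mathcal{O}(1/\omega)$. The point mass alone contributes at least $\epsilon\Pi e^{-R-1}(4\pi t_1)^{-1/2}\ge3\sqrt{t_1}$, because $\delta$ is small. Since $\Pi=o(\sqrt{t_1})$, this proves (\ref{gain}).

Therefore $\uP(\cdot,t_1)\ge I(\cdot,t_0)+c\Pi$ on $[-r,Z(R,t_1)]$. The right side exceeds $\uP(\cdot,t_0)$, and by (\ref{pos}) it is positive for $z\ge\underline z(t_0)$. On $[Z(R,t_1),\underline z(t_1))$, positivity is given by (\ref{pos}) directly. This is (B2).

\step{5}{Range of the interface}

On $\re k=1$, the function $\Pi Me^{k^2t}/(1-e^{-k^2\Pi})$ tends to $k^{-2}$ and is bounded by $C|k|^{-2}$, uniformly in $t$, by (\ref{strip}). Dominated convergence gives $J(-r,t)=\Pi^{-1}\int(y+r)_+d\nu+o(1)$. By (\ref{mass}), $\langle Y\rangle\le r+\bar\xi+C\epsilon$.

Lemma~\ref{lem:bar} now yields a periodic solution with $s\ge\us=r+\xi(\omega t)+o(1)$. The mean of $s-\us$ over $[t_0,t_1]$ is at most $C\epsilon$, where $C$ depends only on $r$. Thus $\max s\ge r-o(1)$ and $\min s\ge\ell-o(1)$. At some time in $[t_0,t_0+\sqrt\epsilon\,\Pi]$ we have $s\le\us+C\sqrt\epsilon$. Since $\xi(\tau)\to-d$ as $\tau\to-2\pi$, this value is at most $\ell+\gamma$ for small $\epsilon$. \pfend

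\section{Asymptotic Cost of Probing}\label{sec:main}

\begin{thm}\label{thm:main}
For fixed $0<a<L$, the costs (\ref{costs}) satisfy
\begin{equation}
\lim_{\omega\to\infty}\frac{\log\mathcal{Q}(\omega)}{\omega}=\lim_{\omega\to\infty}\frac{\log\mathcal{D}(\omega)}{\omega}=\frac{aL}{4},\qquad
\lim_{\omega\to\infty}\frac{N(\omega)}{\omega}=\frac{a^2}{8}.
\end{equation}
\end{thm}

\pfstart Put $\ell=L-a$ and $r=L+a$, so that $(r^2-\ell^2)/16=aL/4$. Every admissible interface takes the value $\ell$.

\step{1}{Number of harmonics}

If the flux has $N$ harmonics, take them as $\cN$ in Theorem~\ref{thm:amp}. Then $\mathcal{T}=0$ and $\Sigma\le4\sqrt{2N/\omega}$. So (\ref{stroke}) gives $N\ge(a^2/8-o(1))\omega$.

Conversely, apply Theorem~\ref{thm:design} to the interval $[\ell-\gamma,r+\gamma]$, with $\varphi$ the indicator of $[0,(a+\gamma)/4]$. The solution is admissible, and $|\cN|\le(a+\gamma)^2\omega/8$. Let $\gamma\to0$.

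\step{2}{Lower bound on flux and supercooling}

Let $0<\Lambda<aL/4$. Suppose that, for arbitrarily large $\omega$, an admissible solution has $\|\theta\|\le e^{\Lambda\omega}$ or $\alpha(0,\cdot)\ge-e^{\Lambda\omega}$. In the second case $\alpha(0,\cdot)+e^{\Lambda\omega}$ is nonnegative with mean $e^{\Lambda\omega}$, so $|\hat\alpha_n|\le e^{\Lambda\omega}$. In both cases $|\hat\theta_n|\le2|k_n|e^{\Lambda\omega}$, by (\ref{moments}).

Choose $r'\in(\ell,r)$ with $\Lambda'\coloneqq(r'^2-\ell^2)/16>\Lambda$. Take the profile of Lemma~\ref{lem:eq} for $(\ell,r')$ and its set $\cN$. Then $B(k_n)=0$ for $\kappa_n\le u_1\omega$, and (\ref{Bbound}) gives
\[
\mathcal{T}\le\sum_{\kappa_n>u_1\omega}(2+|k_n|)^Ce^{\omega[\Lambda-E(\kappa_n/\omega)]}\to0,
\]
because $E(u)\ge\max\{\Lambda',\ell u\}$ for $u\ge u_1$. By (\ref{stroke}) and (\ref{count}), $\max s\le r'+o(1)<r$, a contradiction.

\step{3}{Upper bound on flux and supercooling}

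Apply Theorem~\ref{thm:design} with the profile of Lemma~\ref{lem:eq} for $(\ell-\gamma,r+\gamma)$, where $\gamma<\ell/2$. The solution is admissible. Its flux has $\mathcal{O}(\omega)$ harmonics, each at most $\omega^Ce^{(a+\gamma)L\omega/4}$. Since $\min s\ge\ell-2\gamma>0$, (\ref{moments}) gives a bound with the same exponent for $\|\alpha(0,\cdot)\|$. Let $\gamma\to0$. \pfend

\section{Consequences for Extremum Seeking}\label{sec:es}

A periodic regime of a closed loop is a periodic solution of (\ref{S1})--(\ref{S2}), whatever the feedback law and whatever the input delay. Theorem~\ref{thm:main} therefore applies to it.

\begin{cor}\label{cor}
Fix $0<a<\Theta^*$ and $\Lambda>0$. Consider periodic solutions with $\omega\to\infty$ that satisfy $\|\theta\|\le e^{\Lambda\omega}$ or $\alpha(0,\cdot)\ge-e^{\Lambda\omega}$. Then $\vartheta=s-\Theta^*-a\sin(\omega t)$ obeys
\[
\liminf_{\omega\to\infty}\|\vartheta\|\ge a-\frac{4\Lambda}{\Theta^*}.
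\]
\end{cor}

\pfstart If $\|\vartheta\|\le\eta<a$ along a sequence, the interface visits $\Theta^*\pm(a-\eta)$. Theorem~\ref{thm:main} gives $\Lambda\ge(a-\eta)\Theta^*/4$. \pfend

So (\ref{hope}) requires both flux and supercooling of size at least $e^{(a\Theta^*/4-o(1))\omega}$. This does not contradict \cite[Theorem~1]{GOK}, which concerns the average error system. It restricts the probing signal $S$ in the flux $\theta=S+U$. We consider three choices of $S$, assuming that the feedback term $U$ is subexponential in $\omega$.

\emph{The series as printed.} In \cite[Eq.~(25)]{GOK}, $S=-\sum_{j\ge1}\partial_t^j[-a\sin(\omega t)]^{2j-1}/(2j-1)!$. By Bernstein's inequality for trigonometric polynomials and Stirling's formula, the $j$th term is at most
\[
\frac{a^{2j-1}(2j\omega)^j}{(2j-1)!}\le Cj^{3/2}\,\frac{(ea^2\omega/2)^j}{j!}.
\]
Hence any periodic regimes satisfy $\liminf\|\vartheta\|\ge a(1-2ea/\Theta^*)$, and (\ref{hope}) fails for $a<\Theta^*/(2e)$. With the values $a=0.1$ and $\Theta^*=0.8$ of \cite{GOK}, this lower limit exceeds $0.03$.

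\emph{A fixed number of terms.} Such a truncation is polynomial in $\omega$, even if it is centered at the correct depth. Corollary~\ref{cor} then gives $\liminf\|\vartheta\|\ge a$.

\emph{The exact sinusoid.} Suppose $s=L+a\sin(\omega t)$ with $L\ge2a$. By (\ref{moments}), $|\hat\theta_n|\ge|k_n\mathrm{I}_n(ak_n)|\sinh(\kappa_nL)$, where $\mathrm{I}_n$ is the modified Bessel function. Since $k_n^2$ is imaginary, the product formula for $\mathrm{I}_n$ gives $|\mathrm{I}_n(ak_n)|\ge|ak_n/2|^n/n!$. Taking $\kappa_n\sim\omega L/(4\log(L/a))$ yields
\[
\liminf_{\omega\to\infty}\frac{\log\|\theta\|}{\omega}\ge\frac{L^2}{8\log(L/a)}.
\]
This exceeds the optimal exponent $aL/4$ by a factor that is unbounded as $a/L\to0$.

\section{Conclusions}\label{sec:conc}

At fixed amplitude and depth, a moving boundary raises the logarithm of the flux needed for periodic probing from $L\sqrt{\omega/2}$ to $aL\omega/4$, to leading order. It raises the number of harmonics from one to $a^2\omega/8$. Both constants are sharp over all waveforms. The factor $1/\omega$ in (\ref{hope}) can therefore decrease at best like the inverse logarithm of the available flux. Our extremal motions are close to a sawtooth. For motions required to stay close to a sinusoid, we prove only the lower bounds, and the exact constants remain open.

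\end{document}
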